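# Sharp Budget Bounds for Hiding a Group in High-Dimensional Geometric Random Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a spatial network, a link is predicted when two feature vectors are close, and an attacker can hide links by perturbing features. Godziszewski, Vorobeychik and Michalak proved that this attack is NP-hard. They conjectured that hiding all links within a group is tractable in geometric random graphs. We study a group of $n$ nodes with independent uniform features on the $d$-dimensional sphere, where perturbed features must remain unit vectors. We assume that $(\ln n)^6\le d\le\exp((\ln n)^{1/20})$ and that a member has on average $(\alpha+o(1))d$ predicted links in the group, for a constant $\alpha>0$.

Let $Q(\alpha)=\alpha/2$ for $\alpha\le2$ and $Q(\alpha)=1+\ln(\alpha/2)$ otherwise. With high probability, every successful attack moves almost all members and moves some member by at least $(1-o(1))\sqrt{Q(\alpha)/(2\ln n)}$. A randomized polynomial-time attack matches this bound within any fixed factor above one if $\alpha<2$. It does so for every $\alpha$ if the feature space has $d/(\ln n)^{1/4}$ unused coordinates. In that case the optimal budget has a phase transition at average degree $2d$.

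## KEYWORDS

Social network analysis; Adversarial learning; Geometric random graphs; Average-case complexity

## 1 INTRODUCTION

People who resemble each other tend to be connected, and many link predictors rely on this. They represent each node by a feature vector, often normalized, and report a link when two vectors are close. A group that wants its relationships to stay private can respond by changing its features. How large must the change be, and can a smallest change be found efficiently?

Godziszewski, Vorobeychik and Michalak [11] formalized this attack and proved it NP-hard already in the plane. Their reduction uses a carefully built network. They conjectured that the problem is solvable in polynomial time when the target consists of all pairs in a group and the network is a geometric random graph.

We address both questions in the spherical random model that they discuss. The group has $n$ independent uniform features on the $d$-dimensional sphere, and perturbed features must be unit vectors. We assume $(\ln n)^6\le d\le\exp((\ln n)^{1/20})$ and average degree $(\alpha+o(1))d$ within the group. Define

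$$Q(\alpha)=\begin{cases}\alpha/2,&\alpha\le2,\\ 1+\ln(\alpha/2),&\alpha\ge 2.\end{cases}$$

Our contributions, which hold with high probability under these assumptions, are as follows:

1. Every attack that hides all links needs a per-node budget of at least $(1-o(1))\sqrt{Q(\alpha)/(2\ln n)}$ and moves $(1-o(1))n$ nodes. This holds for unlimited computation and any number of unused feature coordinates.
2. For $\alpha<2$, a randomized polynomial-time attack matches this budget within any fixed factor above one. Unused coordinates therefore give no first-order advantage in this range.
3. With $d/(\ln n)^{1/4}$ unused coordinates, the attack matches the bound for every $\alpha$. The squared budget changes from linear to logarithmic growth at average degree $2d$, where the number of links equals the group's $nd$ degrees of freedom.

This proves an approximate, average-case form of the conjecture for this model. We do not compute the exact optimum, and the group may not be chosen after seeing the features.

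## 2 RELATED WORK

Most work on hiding links lets the attacker edit edges. In that setting, hiding a group from predictors based on common neighbors is tractable [7, 22], which motivated the conjecture. For feature perturbations, [11] also states convex programming and approximation results. We do not use them, because requiring two points to be far apart is a nonconvex constraint on their perturbations. Moving points apart has been studied in the worst case in the plane [5, 9].

High-dimensional geometric random graphs go back to [6]. Research on them has focused on detecting the geometry [16], including under adversarial edge corruptions [3]. We know of no earlier determination of the displacement needed to remove all their edges, that is, of the distance from a random configuration to the nearest spherical code.

The closest work concerns random constraints on continuous variables. Manacorda and Zamponi [17] use mean-field theory and simulations to study how gradient descent removes overlaps between high-dimensional spheres. Our scaling of gaps, their shift by the squared displacement, and the count $2d$ all appear in that literature. For a single vector facing independent constraints, Gardner's capacity formula [10] can be proved by Gordon's inequality [12, 19, 20], which also has versions for several matrices [1]. Montanari, Zhong and Zhou [18] solve a nonconvex perceptron problem through a convex surrogate, and our attack for $\alpha<2$ follows a similar principle.

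In our problem all $n$ vectors move, and the constraints are made of the same vectors. An attacker might exploit this by correlating the perturbations of different nodes. Most of the lower bound is devoted to excluding that possibility.

## 3 BACKGROUND

Let $\mu$ be the uniform measure on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}\subseteq\mathbb R^D$. The other $D-d-1$ coordinates are *unused*. The group has independent features $x_1,\dots,x_n\sim\mu$. The Analyst predicts a link between unit vectors $x,y$ when $\langle x,y\rangle>\tau$, which is a threshold on their Euclidean distance. Let $p$ be the probability of a link. Throughout the paper,

$$\ell=\ln n,\qquad \ell^6\le d\le\exp(\ell^{1/20}),\qquad np/d\to\alpha\in(0,\infty).\tag{1}$$

Put $t=\tau\sqrt d$, $\kappa=\tau d$ and $L=\ell^{2/3}$. The *score* of a pair is

$$h(x,y)=\kappa(\langle x,y\rangle-\tau),\qquad h_{ij}=h(x_i,x_j).$$

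We write *w.h.p.* for probability $1-o(1)$. We write *w.o.p.* (with overwhelming probability) for probability $1-O(n^{-A})$ for every fixed $A$. Constants $c,C>0$ may depend on fixed parameters unless stated otherwise.

A uniform unit vector $x\in\mathbb R^k$ satisfies

$$\Pr(|\langle x,v\rangle|>a|v|)\le2e^{-ka^2/2}.\tag{2}$$

The inner product of two points of $\mathbb S^d$ has density proportional to $(1-z^2)^{(d-2)/2}$. Hence $t^2=(2+o(1))\ell$. The density $\nu$ of a score is log-concave, with logarithmic derivative $-1+o(1)$ on bounded intervals. Therefore

$$n\nu(h)=(1+o(1))\alpha de^{-h}\ \text{ locally uniformly},\qquad n\nu(h)\le Cd\max(e^{-h/2},e^{-2h}).\tag{3}$$

For $0\le a\le L$, the cap $\{x:h(x,v)>-a\}$ thus has measure $n^{-1+o(1)}$. Suppose a fixed number $k$ of unit vectors $v_i$ have pairwise inner products at most $4\tau$ in absolute value. Applying (2) to their sum gives

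$$\mu\{x:\langle x,v_i\rangle\ge(1-o(1))\tau\text{ for all }i\}\le n^{-k+o(1)}.\tag{4}$$

We use Gaussian concentration and standard facts about subgaussian variables [21]. In particular, a matrix with $O(d)$ columns and $O(d)$ independent, centered, $O(d^{-1/2})$-subgaussian rows has norm $O(1)$ w.o.p. We also use Gordon's inequality.

**Lemma 1** ([12]; [20, Theorem II.1(i)]). *Let $G,Z,\zeta$ have independent standard Gaussian entries. Let $u,\lambda$ range over compact sets, and let $\psi$ be continuous. For every $a$,*

$$\Pr\Big(\min_u\max_\lambda\,[\lambda^\top Gu+\psi(u,\lambda)]\le a\Big)\le2\Pr\Big(\min_u\max_\lambda\,[|u|\langle Z,\lambda\rangle+|\lambda|\langle\zeta,u\rangle+\psi(u,\lambda)]\le a\Big).$$

The matrix may act on only some coordinates of $u$ and $\lambda$, as one sees by scaling the other coordinates towards zero. So $N$ independent matrices can be replaced one at a time, at the cost of a factor $2^N$.

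## 4 ATTACK MODEL

We take the model of [11] with all pairs of the group as targets, and we require perturbed features to remain normalized.

**Problem 1 (Group Hiding).** *Unit vectors $y_1,\dots,y_n\in\mathbb R^D$ form a hiding configuration if $\langle y_i,y_j\rangle\le\tau$ for all $i\ne j$. Find one that minimizes $\max_i|y_i-x_i|$. Denote the minimum by $\epsilon^*$.*

Let $\pi_{ij}=x_j-\langle x_i,x_j\rangle x_i$ and $w_i=\kappa(y_i-x_i)$. Since $\langle w_i,x_i\rangle=-|w_i|^2/(2\kappa)$,

$$h(y_i,y_j)=h_{ij}+\langle w_i,\pi_{ij}\rangle+\langle w_j,\pi_{ji}\rangle-\frac{\langle x_i,x_j\rangle}{\tau}\cdot\frac{|w_i|^2+|w_j|^2}{2d}+\frac{\langle w_i,w_j\rangle}{\kappa}.\tag{5}$$

A squared budget $s/t^2$ means $|w_i|^2\le sd$. A bounded score then changes by a linear term, a downward shift of at most $s+o(1)$, and a *cross term*. The cross term can have order $\sqrt d/t$, so a lower bound cannot ignore it.

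Adding members cannot decrease $\epsilon^*$, and an algorithm can add artificial members. W.h.p. a sample of size $n$ lies between Poisson samples with means $n\pm n^{2/3}$. We may therefore assume in all proofs that the group is a Poisson process of intensity $n\mu$. By the Mecke formula [14], expected sums over nodes or pairs are computed by adding one or two uniform points, which we call *roots*.

## 5 ROBUSTNESS ANALYSIS

Both theorems rest on one local procedure. Its dual output gives the lower bound, and its primal output gives the attack. We first analyze it on a tree.

Fix integers $K,T\ge1$ and reals $q>0$, $s$ and $\theta\in(0,1]$. The *levels* are $b=-K,-K+1/K,\dots,K-1/K$. A pair has level $b$ if its score lies in $(b,b+1/K]$. Put

$$m_b=\big\lceil n\Pr(\text{a pair has level }b)+d^{2/3}\big\rceil,\qquad m=\sum_bm_b .$$

For large $n$ we have $m\le2\alpha e^Kd$. A graph with levels $b_{ij}$ on its edges is *full* if each vertex has exactly $m_b$ edges of level $b$.

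Suppose each ordered adjacent pair carries a vector $g_{ij}\in\mathbb R^d$. The variables $u_i\in\mathbb R^d$ are supported on the first $\lfloor\theta d\rfloor$ coordinates and satisfy $|u_i|^2\le qd$. Let $\operatorname{Proj}$ be the projection onto this set, and put

$$(Ru)_{ij}=\langle u_i,g_{ij}\rangle+\langle u_j,g_{ji}\rangle,\qquad \Lambda=2\big(2+\sqrt{m/d}\big)^2 .$$

Starting from $u^0=0$, iterate

$$\lambda^k=(b-s+Ru^k)_+,\qquad u^{k+1}=\operatorname{Proj}\big(u^k-R^\top\lambda^k/\Lambda\big),\tag{6}$$

and output $u=u^T$ and $\lambda=\lambda^T$. Let $\lambda_i$ be the vector of weights at $i$. Let $G_i$ have as rows the first $\lfloor\theta d\rfloor$ coordinates of the vectors $g_{ij}$. With $Z$ standard normal, define

$$H_i(\lambda)=\tfrac12\sum_j\lambda_{ij}(b_{ij}-s)-\sqrt{qd}\,|G_i^\top\lambda_i|,$$

$$A_K(x)=\frac\alpha2\sum_b(e^{-b}-e^{-b-1/K})\,\mathbb E(b-s+\sqrt{2x}Z)_+^2 .$$

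Since $\int e^{-h}(h+a)_+^2\,dh=2e^a$,

$$A_K(x)\to\alpha e^{x-s}\quad\text{as }K\to\infty,\text{ uniformly on }[0,q].\tag{7}$$

**Lemma 2.** *Run (6) on the infinite full tree with independent $g_{ij}\sim N(0,I/d)$. There are deterministic $\hat q\in[0,q]$ and $0\le\omega=O(1)$, depending on $n$, such that at any given vertex, w.o.p.,*

$$|u_i|^2=(\hat q+o(1))d,\qquad|\lambda_i|^2=(\omega^2+o(1))d,\qquad\max_j|\langle u_i,g_{ij}\rangle|\le L/10 .$$

*Moreover, with $C_K$ independent of $T$:*

*(a) $\omega/\sqrt2\ge\sqrt{A_K(\hat q)}-\sqrt{2\theta\hat q}-o(1)$.*

*(b) If $A_K(q)\le2\theta q$, then $\omega^2\le C_K/\sqrt T+o(1)$.*

*(c) For a large enough constant $B$, w.o.p. $H_i(\min(\lambda,B))\ge(\omega^2/2-C_K/\sqrt T-o(1))d$.*

**Proof.** The quantities at $i$ depend on a ball of bounded radius, so we may replace the tree by a finite full graph of large constant girth. One exists with $N=d^{O(1)}$ vertices. Take the bipartite double cover of an $m$-regular graph of large girth [8], split it into $m$ perfect matchings, and give level $b$ to $m_b$ of them.

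*Concentration.* Put $C_1^2=1+\sum_bm_b(b-s)_+^2/d$. Let $\mathcal E_k$ be the event that $\|G_i\|^2\le\Lambda/2$ for all $i$, and $|\lambda_i^j|\le C_1\sqrt d$ for all $i$ and all $j<k$. The event $\mathcal E_0$ holds w.o.p. and implies $\|R\|^2\le\Lambda$. On it, (6) is projected gradient descent for the convex $\Lambda$-smooth function $P(u)=\frac12|(b-s+Ru)_+|^2$. In particular, $|\lambda^k|\le|\lambda^0|$.

For two inputs in $\mathcal E_k$ at Frobenius distance $\delta$,

$$|\lambda^j-\tilde\lambda^j|\le\sqrt\Lambda\,|u^j-\tilde u^j|+\sqrt{2qd}\,\delta\qquad(j\le k),$$

$$|u^{j+1}-\tilde u^{j+1}|\le|u^j-\tilde u^j|+|\lambda^j-\tilde\lambda^j|/\sqrt\Lambda+C_1\sqrt d\,\delta/\Lambda\qquad(j<k).$$

So $u^k$ and $\lambda^k$ are $O(\sqrt d)$-Lipschitz on $\mathcal E_k$, while the input entries have variance $1/d$. By Lipschitz extension, $|\lambda_i^k|$ agrees on $\mathcal E_k$ with a variable that has $O(1)$-subgaussian deviations.

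If $\mathcal E_k$ holds w.o.p., then w.o.p. all the $|\lambda_i^k|$ are within $d^{1/4}$ of their common median. Their mean square is at most $2|\lambda^0|^2/N=(C_1^2-1)d$, so $\mathcal E_{k+1}$ holds w.o.p. By induction, $\mathcal E_{T+1}$ does too.

On $\mathcal E_{T+1}$, the same argument gives $O(1)$-subgaussian deviations for

$$|u_i|,\quad|\lambda_i|,\quad\lambda_{ij},\quad\langle u_i,g_{ij}\rangle,\quad H_i(\lambda)/\sqrt d,\quad|(\lambda_i-B)_+| .$$

Let $\sqrt{\hat qd}$ and $\omega\sqrt d$ be the medians of the first two. The $\Theta(d)$ edges of one level at $i$ are exchangeable, and $|\lambda_i|^2+|G_iu_i|^2=O(d)$. So the medians of $\lambda_{ij}$ and $\langle u_i,g_{ij}\rangle$ are $O(1)$. Since $L^2/\ell\to\infty$, the first assertions follow.

*Part (c).* The standard convergence bound [4] gives $P(u)-\min P\le\Lambda qNd/(2T)$. Move a fraction $T^{-1/2}$ of the way from $u$ to any feasible $v$. Smoothness then yields $\langle\nabla P(u),u-v\rangle\le3\Lambda qNd/\sqrt T$. The maximum of the left side over $v$ is $|\lambda|^2-\sum_iH_i(\lambda)$. Hence w.o.p.

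$$\sum_iH_i(\lambda)\ge\big(\omega^2/2-3\Lambda q/\sqrt T-o(1)\big)Nd.\tag{8}$$

By concentration, each $H_i(\lambda)$ is within $o(d)$ of the average. Truncation at $B$ changes it by at most $C\sqrt d\,|(\lambda_i-B)_+|$. The tails of $\lambda_{ij}$ bound the median of this norm by $Ce^{-cB^2}\sqrt d$. Taking $B$ large proves (c).

*Parts (a) and (b).* When all $|u_i|^2=xd$, Lemma 1 replaces $\langle\lambda,b-s+Ru\rangle$ by

$$\langle\lambda,V\rangle+\sum_i|\lambda_i|\langle\zeta_i,u_i\rangle/\sqrt d,\qquad V_{ij}=b_{ij}-s+\sqrt x\,(Z_{ij}+Z_{ji}).$$

By Gaussian concentration, outside an event of probability $o(2^{-N})$,

$$|V_+|^2=(A_K(x)+o(1))Nd,\qquad\sum_i(|\zeta_i|-\sqrt{\theta d})^2=o(Nd).$$

For (a), take $x=\hat q$, minimize over $u$, and maximize over $\lambda\ge0$ with $|\lambda|\le1$. Choose $\lambda$ proportional to $V_+$ and use $\sum_i|\lambda_i|^2=2|\lambda|^2$. This shows that w.h.p.

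$$\min_{|u_i|^2=\hat qd}|(b-s+Ru)_+|\ge\big(\sqrt{A_K(\hat q)}-\sqrt{2\theta\hat q}-o(1)\big)\sqrt{Nd}.$$

The output of (6) is within $o(\sqrt{Nd})$ of this domain and has $|\lambda|^2=(\omega^2/2+o(1))Nd$. This proves (a).

For (b), note that $\sum_iH_i(\lambda)=\min_{|u_i|^2=qd}\langle\lambda,b-s+Ru\rangle$. Maximize this over all $\lambda\ge0$ with $\big||\lambda_i|-\omega\sqrt d\big|\le d^{1/4}$ for every $i$. Lemma 1, applied to the negative, bounds the maximum w.h.p. by

$$\big(\omega\sqrt{A_K(q)/2}-\omega\sqrt{\theta q}+o(1)\big)Nd\le o(Nd).$$

Comparison with (8) proves (b). □

To run (6) on the network, each node $i$ draws a uniformly random orthonormal frame of its tangent space. This identifies tangent vectors with $\mathbb R^d$. Put $\hat\pi_{ij}=\pi_{ij}/|\pi_{ij}|$ and $g_{ij}=\chi_{ij}\hat\pi_{ij}$, where the $d\chi_{ij}^2$ are independent chi-square variables with $d$ degrees of freedom. Only pairs that have a level enter (6). We *pad* each node up to $m_b$ edges of level $b$ using artificial edges. These lead to private full trees, cut at depth $T+2$, that carry independent Gaussian vectors.

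Given a forest with scores on its edges, its *free law* places the root of each component uniformly. It then places each child uniformly among the points with the prescribed score to its parent. This law does not depend on the choice of roots, and it has two further properties.

- The $g_{ij}$ are independent $N(0,I/d)$ vectors. Indeed, the directions to children are independent and uniform, and the random frame makes the direction to the parent uniform as well.
- For an edge $ik$, we may rotate all positions and frames on the side of $k$ by a rotation fixing $x_i$ and $x_k$. This preserves the law and the frame coordinates of every $g$.

Call a graph *typical* if each vertex has at most $m_b$ edges of level $b$ and, for each integer $k$, at most $Cd\max(e^{-k/2},e^{-2k})+\ell^2$ edges with score in $(k,k+1]$. Here $C$ is a large constant depending only on $\alpha$. Lemma 2 applies at each vertex of a typical forest under the free law, after padding.

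For $a\in\{K,L\}$, let $\Gamma_a$ be the graph of pairs with score above $-a$, and put $\operatorname{cap}(v)=\{x:h(x,v)>-a\}$. Start a branching process $\mathcal T$ from one or two uniform roots and run it to a fixed depth. The children of $v$ form an independent Poisson process of intensity $n\mu$ on $\operatorname{cap}(v)$. Given its shape and scores, $\mathcal T$ follows the free law. By (3) and Poisson tail bounds, w.o.p. it is typical and has $n^{o(1)}$ vertices.

Breadth-first search in $\Gamma_a$ can be coupled with $\mathcal T$ as follows. Discard, with its descendants, every child that falls in a cap explored earlier by the search. A *collision* is a pair of vertices of $\mathcal T$ that has score above $-a$ and is not an edge of $\mathcal T$. Each discarded child and each non-tree edge of the explored graph gives a collision.

**Lemma 3.** *A collision occurs with probability at most $n^{-1+o(1)}$. With probability at least $1-n^{-10}$, there are fewer than 15 collisions and all inner products of distinct vertices are at most $4\tau$ in absolute value.*

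**Proof.** Reveal the shape, and then the positions one at a time. Each position has conditional density at most $n^{1+o(1)}$ with respect to $\mu$. By (2), the bound on inner products fails with probability at most $n^{-15+o(1)}$. While it holds, (4) shows that a new vertex creates at least $k\le15$ collisions with probability at most $n^{-k+o(1)}$. Sum over the $n^{o(1)}$ ways to assign 1 or 15 collisions to vertices. □

**Theorem 1.** *Assume (1). For every $D\ge d+1$ and every fixed $\eta>0$, w.h.p.*

$$(\epsilon^*)^2\ge\frac{Q(\alpha)-\eta}{2\ln n},$$

*and every hiding configuration moves $(1-o(1))n$ nodes.*

We first build weights that would prove the bound if (5) had no cross term. Three lemmas then show that cross terms cannot defeat these weights.

Fix $0<s<Q(\alpha)$, and take $q=s$ and $\theta=1$. Then $\alpha e^{x-s}>2x$ on $[0,s]$. To see this, note that $x+\ln(\alpha/(2x))$ decreases on $(0,1]$ and is smallest at $1$. If $s\le1$, its value at $s$ exceeds $s$ because $s<\alpha/2$. If $s>1$, its minimum is $Q(\alpha)>s$.

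By (7) and Lemma 2(a), for large $K$ the number $\omega$ is bounded away from zero, uniformly in $T$. By (c), we can fix $T$, $B$ and $c_0>0$ such that $H_i(\min(\lambda,B))\ge3c_0d$ w.o.p. on the tree.

Let $E$ be the set of pairs that have a level. For the rest of this section, $\lambda_{ij}\in[0,B]$ is the truncated weight computed on the padded ball of radius $T+2$ around $ij\in E$ in $\Gamma_K$. It is zero if this ball is not a tree or exceeds some $m_b$. W.o.p. every node has between $m_b-o(d)$ and $m_b$ pairs of level $b$, and

$$\sum_{j:\,ij\in E}\langle v,\pi_{ij}\rangle^2\le C|v|^2\quad\text{for all }i\text{ and }v.\tag{9}$$

We claim that w.h.p.

$$\sum_i\Big[\tfrac12\sum_j\lambda_{ij}(h_{ij}-s)-\sqrt{sd}\,\Big|\sum_j\lambda_{ij}\pi_{ij}\Big|\Big]\ge c_0nd.\tag{10}$$

By Lemma 3, w.h.p. the computation at a root agrees with that on the tree. We have $h_{ij}\ge b_{ij}$. Dropping the $o(d)$ artificial edges, and replacing $g_{ij}$ by $\pi_{ij}=(1+o(1))g_{ij}$, changes $H_i$ by $o(d)$ because $\|G_i\|=O(1)$. So w.h.p. all but $o(n)$ brackets are at least $2c_0d$. By (9), the others are at least $-Cd$. This proves (10).

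The first lemma handles weights that depend only on the score. Its use of Grothendieck's inequality follows [13].

**Lemma 4.** *Let $f\ge0$ be a deterministic function on $(-K,K]$, bounded uniformly in $n$. W.h.p., all vectors $w_i$ with $|w_i|^2\le Cd$, in any dimension, satisfy*

$$\sum_{ij\in E}f(h_{ij})\langle w_i,w_j\rangle/\kappa\ge-o(nd).$$

*Also, w.h.p. every set of nodes containing no predicted link has size $o(n)$.*

**Proof.** Extend $f$ by zero and put $F(x,y)=f(h(x,y))$. By the Funk–Hecke formula and Laplace's representation [2], its eigenvalue on spherical harmonics of degree $k$ is

$$\gamma_k=\int f(h)P_k(\tau+h/\kappa)\nu(h)\,dh,\qquad P_k(z)=\mathbb E\big(z+\mathrm i\,\zeta\sqrt{1-z^2}\big)^k,$$

where $\zeta$ is a coordinate of a uniform point of $\mathbb S^{d-1}$. Thus $\gamma_0,\gamma_1\ge0$. For $k\ge2$ we have $|P_k(z)|\le z^2+1/d$.

Write $F=F_1+F_2$ with $F_1(x,y)=\gamma_0+(d+1)\gamma_1\langle x,y\rangle$. The kernel $F_1$ is positive semidefinite with diagonal $O(pd)$. The remainder satisfies $\|F_2\|_{\rm op}\le Cp\tau^2$ and $\|F_2\|_{L^2}\le C\sqrt p$. Given that there are at most $2n$ points, we claim that

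$$\mathbb E\max_{|\sigma_i|,|\sigma'_j|\le1}\Big|\sum_{i\ne j}F_2(x_i,x_j)\sigma_i\sigma'_j\Big|\le C\big(n^2\|F_2\|_{\rm op}+n^{3/2}\|F_2\|_{L^2}\big)=O(n\sqrt d).\tag{11}$$

Averaging over random bipartitions $(I,J)$ reduces the claim to bounding $\mathbb E\max_{\sigma'}\sum_{i\in I}|\sum_{j\in J}F_2(x_i,x_j)\sigma'_j|$. Symmetrization and contraction replace the sum over $I$ by its expectation. With independent random signs $\varepsilon_i$, the error is at most

$$C\,\mathbb E\sum_j\Big|\sum_i\varepsilon_iF_2(x_i,x_j)\Big|\le Cn^{3/2}\|F_2\|_{L^2}.$$

What remains is $|I|\,\mathbb E\sup_{|\phi|\le1}\sum_j|(F_2\phi)(x_j)|$. The same step for $J$ has an error of the same order and leaves at most $|I||J|\|F_2\|_{\rm op}$. This proves (11).

By Grothendieck's inequality [21], $F_2$ contributes at most $O(nd\sqrt d/\kappa)=O(nd/t)$ to the sum in the lemma, in probability and uniformly in $w$. The kernel $F_1$ contributes at least $-O(npd^2)=-o(n)$.

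For the last assertion take $f=\mathbf 1_{(0,1]}$. A set of $k$ nodes without links satisfies $0\ge\gamma_0k^2-O(n\sqrt d)$ in probability. Since $\gamma_0\ge cd/n$, we get $k=o(n)$. □

From now on, $f(h)$ is the mean of $\lambda_{12}$ for two roots with score $h$. It remains to show that the Attacker cannot correlate the cross terms with $\lambda_{ij}-f(h_{ij})$. For this we reveal a noisy copy of the sample. It will reveal almost nothing about the weights, yet it will be enough to fix the cross terms.

Put $r=\ell^{1/20}$ and $\rho=r/t$. The *anchor* of node $i$ is

$$\bar x_i=\sqrt{1-\rho^2}\,x_i+\rho\,\xi_i,$$

where the $\xi_i$ are independent uniform unit tangent vectors at $x_i$. The pair $(x_i,\bar x_i)$ is exchangeable. So, given the anchors, the $x_i$ are independent and arise from them by the same rule. We label nodes in the lexicographic order of their anchors.

**Lemma 5.** *If an array $S_{ij}$ is determined by the anchors and bounded by a constant, then*

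$$\mathbb E\sum_{ij\in E}(\lambda_{ij}-f(h_{ij}))S_{ij}=o(nd).$$

**Proof.** Fix roots with score $h\in(-K,K]$. By the Mecke formula, it suffices to show that the conditional mean of $\lambda_{12}$, given the anchors of all other nodes, has variance $o(1)$ uniformly in $h$. Generate two samples independently from these anchors, with independent auxiliary randomness. We must show that the resulting weights satisfy $\mathbb E\lambda_{12}\lambda'_{12}=f(h)^2+o(1)$.

The pairs $(x,x')$ with a common anchor form a Poisson process $\mathcal P$ of intensity $n\Pi$, where $\Pi$ is symmetric with marginals $\mu$. Computing $\lambda_{12}$ explores $\mathcal P$ on $U\times\mathbb S^d$, where $U$ is a union of caps. Resample $\mathcal P$ on this region. The result $\mathcal P''$ is a Poisson process independent of the first exploration. Explore it by second coordinates, obtaining a union of caps $U''$ and a weight $\lambda''_{12}$ independent of $\lambda_{12}$.

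We have $\lambda'_{12}=\lambda''_{12}$ unless $\mathcal P$ or $\mathcal P''$ has a point in $U\times U''$. As in Lemma 3, w.h.p. both explorations use $n^{o(1)}$ caps, and distinct centers have inner products at most $4\tau$ in absolute value. Stop an exploration if this fails. Given one exploration, the other reveals fresh Poisson points in each cap. It therefore suffices to bound the sum of $n\Pi(\operatorname{cap}(v)\times\operatorname{cap}(v'))$ over pairs of centers.

For $(x,x')\sim\Pi$ we have

$$x'=(1-\rho^2)x+\rho\sqrt{1-\rho^2}\,\xi+\rho\,\xi',$$

with successive uniform tangent directions $\xi,\xi'$. Suppose $v\ne v'$. By (2), w.o.p. the last two terms contribute $o(\tau)$ to $\langle x',v'\rangle$. By (4), each such pair contributes at most $n^{-1+o(1)}$ to the sum.

Otherwise $v=v'$ is a root. By (3), points with $h(x,v)>r^2/4$ contribute at most $Cde^{-r^2/8}$. For the other points,

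$$h(x',v)\le r^2/4-r^2+r\sqrt d\,(|\langle\xi,v\rangle|+|\langle\xi',v\rangle|).$$

This exceeds $-K$ with probability at most $Ce^{-cr^2}$. Since $\ln d\le r$, the total is $o(1)$. □

**Lemma 6.** *Suppose $\Pr((\epsilon^*)^2\le s/t^2)\ge2\delta$ for a constant $\delta>0$. Then there are an event $\mathcal A$ of probability at least $\delta-o(1)$ and an array $S$, both determined by the anchors, with the following property. On $\mathcal A$, except with probability $o(1)$, some hiding configuration has $w_i=\kappa(y_i-x_i)$ satisfying:*

*(a) $|w_i|^2\le(s+o(1))d$ for all but $o(n)$ nodes;*

*(b) $\langle w_i,w_j\rangle/\kappa=S_{ij}+o(1)$ for all but $o(nd)$ pairs of $E$.*

**Proof.** Let $\bar E$ be the set of pairs with $h(\bar x_i,\bar x_j)>-r^3$. By (3), w.h.p. $|\bar E|\le ne^{3r^3}$ and there are at most $2n$ nodes. Let $\mathcal A$ be the event that these bounds hold and that $(\epsilon^*)^2\le s/t^2$ has conditional probability at least $\delta$. Then $\Pr(\mathcal A)\ge\delta-o(1)$. Fix anchors in $\mathcal A$.

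*Few arrays suffice.* Put $W_i=\kappa(y_i-\bar x_i)$ and $z_i=\kappa(x_i-\bar x_i)$, so that $W_i=w_i+z_i$ and $|z_i|\le2r\sqrt d$. Say that $S$ *describes* $y$ if all $|W_i|\le3r\sqrt d$, and $|\langle W_i,W_j\rangle/\kappa-S_{ij}|\le2/r$ for all but $n$ pairs of $\bar E$.

Take any $y$ that satisfies the norm condition. Apply a Gaussian Johnson–Lindenstrauss map [21] to dimension $k=\lceil dr^{10}/t^2\rceil$. A given inner product changes by more than $\kappa/r$ with probability at most

$$C\exp\big(-ck\,t^2/(r^6d)\big)\le Ce^{-cr^4}.$$

Hence some map fails on at most $n$ pairs of $\bar E$ and at most doubles every norm. Round the image coordinates to multiples of $1/d$. The resulting inner products, divided by $\kappa$, describe $y$. The number of arrays obtained in this way is at most

$$\exp(Cnk\ln d)\le\exp(Cnd\,r^{11}/t^2).$$

*One array works for almost all samples.* Every attack of squared budget $s/t^2$ satisfies the norm condition. So for some $S$, the samples that admit such an attack described by $S$ have conditional probability at least $\delta\exp(-Cnd\,r^{11}/t^2)$.

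Given the anchors, the sample is uniform on a product of spheres of radius $\rho$ and dimension $d-1$. On this product, the Euclidean neighborhood of radius $C\rho\sqrt{(a+n)/d}$ of a set of measure $e^{-a}$ has measure $1-o(1)$ [15]. Thus w.h.p. there is a sample $x^*$ in our set with

$$\kappa^2\sum_i|x_i-x_i^*|^2\le Cr^2\big(nd\,r^{11}/t^2+n\big)=o(nd).$$

Let $y$ be the hiding configuration of $x^*$ described by $S$. Then (a) follows from the triangle inequality and Markov's inequality.

*Returning from anchors to features.* We have $z_j=\kappa(1-\sqrt{1-\rho^2})x_j-r\sqrt d\,\xi_j$. By (9), $\sum_{j:\,ij\in E}\langle v,x_j\rangle^2\le Ct^2|v|^2$. The $\xi_j$ are independent given the sample. So w.o.p.

$$\sum_{j:\,ij\in E}\langle v,z_j\rangle^2\le Cr^4d\,|v|^2\quad\text{for all }i\text{ and }v.$$

Now $\langle W_i,W_j\rangle-\langle w_i,w_j\rangle=\langle w_i,z_j\rangle+\langle z_i,W_j\rangle$, and all these vectors have norm at most $5r\sqrt d$. Hence

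$$\sum_{ij\in E}\big(\langle W_i,W_j\rangle-\langle w_i,w_j\rangle\big)^2/\kappa^2\le Cnd\,r^6/t^2=o(nd).$$

Finally, given the sample, $h(\bar x_i,\bar x_j)$ has mean $(1-\rho^2)h_{ij}-r^2$ and variance $O(r^2)$. So w.h.p. $|E\setminus\bar E|=o(nd)$, and (b) follows. □

**Proof of Theorem 1.** The unmoved nodes contain no predicted link, so Lemma 4 gives the second assertion. For the first, suppose the hypothesis of Lemma 6 holds along a subsequence, and take the configuration it provides on $\mathcal A$. Reset $w_i=0$ at the $o(n)$ nodes excepted in (a). This affects $o(nd)$ pairs of $E$. Put

$$a_{ij}=\langle w_i,\pi_{ij}\rangle+\langle w_j,\pi_{ji}\rangle,\qquad c_{ij}=\langle w_i,w_j\rangle/\kappa .$$

All sums below are over $E$. By (9), $\sum a_{ij}^2\le Cnd$. By (5), every unaffected pair satisfies

$$h_{ij}-s+a_{ij}+c_{ij}\le o(1).\tag{12}$$

Therefore $\sum(c_{ij})_+^2\le Cnd$. Lemma 4, applied to the constant function, then gives $\sum|c_{ij}|\le Cnd$.

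For a constant $M\ge1$, let a superscript $M$ denote truncation to $[-M,M]$. The constants $C$ below do not depend on $M$. At most $Cnd/M$ pairs have $c_{ij}<-M$. On these pairs and the affected ones, $h_{ij}-s+a_{ij}+c_{ij}^M\le K+|a_{ij}|$. On the other pairs, (12) holds with $c^M_{ij}$ in place of $c_{ij}$. Sum with weights $\lambda_{ij}$, and apply Cauchy–Schwarz and (10):

$$\sum\lambda_{ij}c_{ij}^M\le\big(-c_0+C/\sqrt M+o(1)\big)nd .$$

On the other hand, Lemma 4 gives

$$\sum f(h_{ij})c_{ij}^M\ge\sum f(h_{ij})c_{ij}-B\sum(c_{ij}-M)_+\ge-\big(C/M+o(1)\big)nd .$$

Fix $M$ large. By Lemma 6(b), on $\mathcal A$ and except with probability $o(1)$,

$$\sum(\lambda_{ij}-f(h_{ij}))S_{ij}^M\le-c_0nd/2 .$$

This sum is always $O(|E|)$, and $\mathbb E|E|^2=O(n^2d^2)$. So the exceptional event contributes $o(nd)$ to its expectation. The array $\mathbf 1_{\mathcal A}S^M$ therefore contradicts Lemma 5. Since $s<Q(\alpha)$ was arbitrary and $t^2=(2+o(1))\ell$, the theorem follows. □

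## 6 ALGORITHMIC RESULTS

We now match the lower bound with an attack that leaves no predicted link in the group.

**Theorem 2.** *Assume (1), and suppose that $\alpha<2$ or $D\ge d+1+d/\ell^{1/4}$. For every fixed $\eta>0$, a randomized polynomial-time algorithm w.h.p. outputs a hiding configuration with*

$$\max_i|y_i-x_i|^2\le\frac{Q(\alpha)+\eta}{2\ln n}.$$

We may assume $\eta\le1$. Put $\psi(x)=x+\ln(\alpha/(2\theta x))$, so that $\alpha e^{x-s}\le2\theta x$ exactly when $s\ge\psi(x)$. Choose the parameters as follows.

- If $\alpha<2$, take $\alpha/2<q'<q<\min(1,\alpha/2+\eta/2)$ and $\theta<1$ with $\alpha<2\theta q'$. Then $\psi(q)<\psi(q')<q'$. Take $s\in(\psi(q),\psi(q'))$ and $\gamma=\min\{(q'-s)/5,\eta/20\}$.
- If $\alpha\ge2$, take $q=1$, $\gamma=\eta/20$ and $s=Q(\alpha)+\gamma$. Take $\theta<1$ with $\psi(1)<s$.

We then take $K\ge1/\gamma$ large, put $\sigma^2=\gamma^2/(16K)$, and finally take $T$ large. By (7) and Lemma 2(b), the choice of $T$ makes $\omega$ as small as we wish. If $\alpha<2$, then $\sqrt{A_K(x)}-\sqrt{2\theta x}$ is bounded below by a positive constant on $[0,q']$. Lemma 2(a) then forces

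$$\hat q>q'\ge s+5\gamma.\tag{13}$$

So for $\alpha<2$, the vectors computed by (6) are long enough to produce the shift that (6) assumes. For $\alpha\ge2$, unused coordinates supply the missing length.

**Algorithm 1** (Group hiding). Put $R_0=T+3$.

1. Obtain $\Gamma'$ from $\Gamma_L$ by deleting all edges on cycles of length at most $8R_0+1$ and all edges with score above $L$.
2. Run (6) on the edges of $\Gamma'$ that have a level, with padding. For each edge of $\Gamma'$, put
$$e_{ij}=h_{ij}-s-1/K+\langle u_i,g_{ij}\rangle+\langle u_j,g_{ji}\rangle .$$
3. For each $i$, find the shortest $v_i$ supported on the last $d-\lfloor\theta d\rfloor$ frame coordinates such that, for all neighbors $j$ in $\Gamma'$,
$$-L\le\langle v_i,g_{ij}\rangle\le\min\{L,(\gamma-e_{ij})/2\}.$$
4. If $\alpha<2$, put $u_i'=0$. Otherwise draw $u_i'$ uniformly from the vectors of squared length $(s+5\gamma)d-|u_i|^2$ in $\lceil d/\ell^{1/4}\rceil$ unused coordinates. In this section, $w_i$ denotes $u_i+v_i+u_i'$.
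5. Put $y_i=\phi_ix_i+w_i/\kappa$, where $\phi_i=\sqrt{1-|w_i|^2/\kappa^2}$.
6. Let $\mathcal B$ be the graph of pairs with $h(y_i,y_j)>-\gamma$. Output the normalizations of $y_i'=y_i-5\tau\sum_{j:\,ij\in\mathcal B}y_j$.

The algorithm fails if a step is undefined. We first analyze it on a forest.

**Lemma 7.** *Let $\mathcal T$ be a typical forest with $n^{o(1)}$ vertices, placed by the free law, whose edges have scores above $-L$ and inner products at most $4\tau$. Run steps 2–4 on a fixed spanning subforest $F$ whose scores are at most $L$. Then w.o.p.:*

*(a) $(s+5\gamma-o(1))d\le|w_i|^2\le(Q(\alpha)+3\eta/4)d$ for all $i$.*

*(b) Edges of $F$ satisfy $|\langle w_i,x_j\rangle|\le2L$ and $h_{ij}+\langle w_i,x_j\rangle+\langle w_j,x_i\rangle\le s+2\gamma+o(1)$.*

*(c) Other pairs satisfy $|\langle w_i,x_j\rangle|\le L/10$. All pairs $i\neq j$ satisfy $|\langle w_i,w_j\rangle|\le\kappa L/10$.*

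*(d) Each vertex has at most $\ell$ neighbors in $F$ with $\langle w_i,w_j\rangle>\gamma\kappa$.*

**Proof.** *Step 3 has a short solution.* We show that w.o.p. $|v_i|\le\sigma\sqrt d$. Edges without a level are not used in (6). Given $u$, their terms $\langle u_i,g_{ij}\rangle$ are independent centered Gaussians of variance at most $q$. Together with Lemma 2, this gives $|\langle u_i,g_{ij}\rangle|\le L/10$ on all edges w.o.p. The intervals in step 3 are then nonempty. Let $I$ be their product at $i$.

Let $Z$ be a standard Gaussian vector. We use $\mathbb E(Z_1-a)_+^2\le e^{-a^2/2}$ for $a\ge0$, and

$$\frac{(\gamma+(e_{ij})_-)^2}{8\sigma^2}\ge2K+3(e_{ij})_- .$$

The endpoints $\pm L$ contribute $o(1)$ in total, so

$$\mathbb E_Z\operatorname{dist}(\sigma Z,I)^2\le\sum_j\Big[(e_{ij})_+^2+2\sigma^2e^{-2K-3(e_{ij})_-}\Big]+o(1).\tag{14}$$

In estimating (14), the constants do not depend on $K$ or $T$. Edges with a level have $(e_{ij})_+\le\lambda_{ij}$, where $\lambda$ is the output of (6). They contribute at most $(\omega^2+Ce^{-K}+o(1))d$.

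For the other edges, a summand has conditional mean at most $C(1+h_{ij}^2)$ if $h_{ij}>K$, and at most $Ce^{3h_{ij}}$ if $h_{ij}\le-K$. By typicality, these means sum to at most $(Ce^{-K/3}+o(1))d$. The summands are independent, nonnegative, and w.o.p. $O(L^2)$. After truncation, Chernoff's bound shows that w.o.p. their sum is at most twice its mean plus $o(d)$.

Since $\sigma^2=\gamma^2/(16K)$, taking $K$ and then $T$ large makes (14) at most $\sigma^2(1-\theta)d/4$.

The matrix $G$ formed by the last $d-\lfloor\theta d\rfloor$ coordinates of the $g_{ij}$ is independent of $I$. Suppose no $v$ with $|v|\le\sigma\sqrt d$ has $Gv\in I$. By separation,

$$\min_{|a|=1}\ \max_{|v|=\sigma\sqrt d}\Big[a^\top Gv+\max_{z\in I}\langle a,z\rangle\Big]<0 .$$

By Lemma 1, this has probability at most $2\Pr(\operatorname{dist}(\sigma Z,I)\ge\sigma|\zeta|)$, where $\zeta$ has dimension at least $(1-\theta)d$. Gaussian concentration bounds this by $Ce^{-cd}$.

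*Parts (a) and (b).* The vectors $u_i,v_i,u_i'$ are orthogonal, so (a) follows from (13) or from step 4. Adding the constraints of step 3 at both ends of an edge gives

$$h_{ij}+\langle w_i,g_{ij}\rangle+\langle w_j,g_{ji}\rangle\le s+2\gamma,\qquad|\langle w_i,g_{ij}\rangle|\le1.1L .$$

W.o.p. $\langle w_i,x_j\rangle=(1+O(\ell/\sqrt d))\langle w_i,g_{ij}\rangle$, which gives (b).

*Part (c).* By (2), $\langle u_i',u_j'\rangle/\kappa$ is subgaussian with variance parameter $O(\ell^{-3/4})$. So we need only consider the tangent parts of the $w_i$. Different components of $\mathcal T$ can be rotated independently, and (2) settles pairs in different components.

Otherwise, let $ik$ be the first edge on the path from $i$ to $j$ in $\mathcal T$. If $ik\in F$, then $|\langle w_i,\hat\pi_{ik}\rangle|\le2L$. If $ik\notin F$, the algorithm does not use $g_{ik}$, so w.o.p. this quantity is at most $L/20$. The latter bound also proves the first claim of (c) for $j=k$.

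Apply a uniformly random rotation fixing $x_i,x_k$ to the side of $k$. By (2), for $z=x_j$ and for $z=w_j$, w.o.p.

$$|\langle w_i,z\rangle|\le2L\,|\langle\hat\pi_{ik},z\rangle|+L|z|/20 .$$

For $z=w_j$ this is $O(L\sqrt d)=o(\kappa L)$. For $z=x_j$ with $j\ne k$, root the tree at $i$ and reveal $x_j$ after its parent. This gives $|\langle\hat\pi_{ik},x_j\rangle|\le4\tau+\ell/\sqrt d=o(1)$ w.o.p., which proves (c).

*Part (d).* For an edge $ij$ of $F$, the components in the plane of $x_i,x_j$ contribute $O(L^2)=o(\kappa)$ to $\langle w_i,w_j\rangle$. Rotate the branches at $i$ independently, and draw the directions of the $u_j'$ independently. The events $\langle w_i,w_j\rangle>\gamma\kappa$ are then conditionally independent. By (2), each has probability at most $Ce^{-c\ell^{3/4}}$. By typicality there are at most $e^{3L}$ neighbors. So $\ell$ of these events occur with probability at most $(Ce^{3L-c\ell^{3/4}})^\ell$, which proves (d). □

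**Proof of Theorem 2.** *From forests to the network.* Explore $\Gamma_L$ to depth $9R_0$ from a root $i$, coupled with $\mathcal T$, and assume the second event of Lemma 3. Every non-tree edge within depth $4R_0$ closes a short cycle and is deleted in step 1. A tree edge within that depth which lies on a short cycle must lie on the path from the root to an endpoint of a collision. There are $O(1)$ such edges.

Hence, within depth $4R_0$, the graph $\Gamma'$ agrees with a subforest of $\mathcal T$. This subforest is obtained by deleting the edges of score above $L$ and $O(1)$ further edges, including those that lead to discarded children. There are $n^{o(1)}$ choices for the further edges, so Lemma 7 holds w.o.p. for all choices at once.

Each $w_j$ depends only on the ball of radius $R_0$ around $j$ in $\Gamma'$. We thus obtain the conclusions of Lemma 7 for $i$, and for all pairs $ij$ at distance at most $2R_0+1$ in $\Gamma_L$. For more distant pairs, explore from two roots. Their balls of radius $R_0$ lie in separate search trees, and the same argument applies.

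Each failure probability is $O(n^{-10})$. By the Mecke formula, w.h.p. (a)–(d) hold throughout the network with $F=\Gamma'$, and all $|\langle x_i,x_j\rangle|\le4\tau$. Each node loses $O(1)$ edges to short cycles. By (3), the expected number of its edges with score above $L$ is $o(1)$, so w.o.p. there are at most $\ell$ of them.

*Step 5.* By (a), $\phi_i=1-O(1/\ell)$. Expanding the score gives

$$h(y_i,y_j)=\phi_i\phi_jh_{ij}-\frac{|w_i|^2+|w_j|^2}{2d}+\phi_j\langle w_i,x_j\rangle+\phi_i\langle w_j,x_i\rangle+\frac{\langle w_i,w_j\rangle}\kappa+o(1).$$

On an edge of $\Gamma'$ that is not excepted in (d), this is at most

$$(s+2\gamma)-(s+5\gamma)+\gamma+o(1)=-2\gamma+o(1).$$

On a pair outside $\Gamma_L$ it is at most $-L/2$, by (c). So $\mathcal B$ has maximum degree at most $3\ell$. Since $L/\kappa=o(\tau)$, we also have $|\langle y_i,y_j\rangle|\le5\tau$ for all $i\ne j$.

*Step 6.* These two bounds and $\ell\tau=o(1)$ give

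$$\langle y_i',y_j'\rangle=\langle y_i,y_j\rangle-10\tau\,\mathbf 1_{ij\in\mathcal B}+O(\ell\tau^2),\qquad|y_i'|^2=1+O(\ell\tau^2).$$

By (1), $\kappa\ell\tau^2=O(\ell^{5/2}/\sqrt d)=o(1)$. After normalization, pairs outside $\mathcal B$ have score at most $-\gamma+o(1)$, and pairs in $\mathcal B$ have negative inner product. The output is therefore a hiding configuration.

Step 6 moves each node by a squared distance $O(\ell\tau^2)=o(1/\ell)$. Moreover,

$$|y_i-x_i|^2=(1+o(1))\frac{|w_i|^2}{\kappa^2}\le\frac{Q(\alpha)+3\eta/4+o(1)}{t^2},$$

which gives the stated budget.

Padding adds $d^{O(T)}=n^{o(1)}$ vertices per node, and step 3 consists of convex quadratic programs. The final inequalities have slack, so inverse-polynomial numerical accuracy suffices. The running time is polynomial. □

**Corollary 1.** *Assume (1), and suppose that $\alpha<2$ or $D\ge d+1+d/\ell^{1/4}$. Then*

$$2\ln n\cdot(\epsilon^*)^2\to Q(\alpha)\quad\text{in probability}.$$

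*For every fixed $\eta>0$, a randomized polynomial-time attack is w.h.p. within a factor $1+\eta$ of optimal in both the budget and the number of moved nodes.*

## 7 CONCLUSION

We determined the asymptotically optimal budget for hiding a group in a spherical geometric random graph under (1), when $\alpha<2$ or when $d/(\ln n)^{1/4}$ coordinates are unused. In these cases an efficient attacker does asymptotically as well as an unbounded one, so worst-case hardness gives the Analyst no protection to first order.

For $\alpha\ge2$ without unused coordinates, we prove only the lower bound. It is open whether the optimal budget is larger there, and whether efficient attacks can reach it. Exact optimization, smaller dimensions, and groups chosen after seeing the features also remain open.

## REFERENCES

[1] D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, and B. Hassibi. 2024. A novel Gaussian min-max theorem and its applications. arXiv:2402.07356.

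[2] K. Atkinson and W. Han. 2012. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer.

[3] K. Bangachev and G. Bresler. 2024. Sandwiching random geometric graphs and Erdős–Rényi with applications: Sharp thresholds, robust testing, and enumeration. arXiv:2408.00995.

[4] A. Beck. 2017. *First-Order Methods in Optimization*. SIAM.

[5] E. D. Demaine, M. Hajiaghayi, H. Mahini, A. S. Sayedi-Roshkhar, S. Oveisgharan, and M. Zadimoghaddam. 2009. Minimizing movement. *ACM Transactions on Algorithms* 5, 3.

[6] L. Devroye, A. György, G. Lugosi, and F. Udina. 2011. High-dimensional random geometric graphs and their clique number. *Electronic Journal of Probability* 16.

[7] P. Dey and S. Medya. 2020. Manipulating node similarity measures in networks. In *AAMAS*. 321–329.

[8] P. Erdős and H. Sachs. 1963. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg* 12.

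[9] F. V. Fomin, P. A. Golovach, T. Inamdar, S. Saurabh, and M. Zehavi. 2023. Kernelization for spreading points. arXiv:2308.07099.

[10] E. Gardner. 1988. The space of interactions in neural network models. *Journal of Physics A* 21.

[11] M. T. Godziszewski, Y. Vorobeychik, and T. Michalak. 2023. Adversarial link prediction in spatial networks. In *AAMAS*.

[12] Y. Gordon. 1988. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*. Springer.

[13] O. Guédon and R. Vershynin. 2016. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields* 165.

[14] G. Last and M. Penrose. 2017. *Lectures on the Poisson Process*. Cambridge University Press.

[15] M. Ledoux. 2001. *The Concentration of Measure Phenomenon*. American Mathematical Society.

[16] S. Liu, S. Mohanty, T. Schramm, and E. Yang. 2021. Testing thresholds for high-dimensional sparse random geometric graphs. arXiv:2111.11316.

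[17] A. Manacorda and F. Zamponi. 2022. Gradient descent dynamics and the jamming transition in infinite dimensions. arXiv:2201.01161.

[18] A. Montanari, Y. Zhong, and K. Zhou. 2021. Tractability from overparametrization: The example of the negative perceptron. arXiv:2110.15824.

[19] M. Stojnic. 2013. Another look at the Gardner problem. arXiv:1306.3979.

[20] C. Thrampoulidis, S. Oymak, and B. Hassibi. 2014. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.

[21] R. Vershynin. 2018. *High-Dimensional Probability*. Cambridge University Press.

[22] K. Zhou, T. P. Michalak, M. Waniek, T. Rahwan, and Y. Vorobeychik. 2019. Attacking similarity-based link prediction in social networks. In *AAMAS*. 305–313.
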